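# Sampling Without Redundancy for Tensors with Generic Factors and Well-Spread Sparse Cores

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how few sensors a Kronecker-structured sampler needs to identify a tensor of order $R$ whose factor matrices are known and whose core has $K$ unknown entries at known positions. Counting gives a lower bound: no slice of the core may hold more unknowns than a parallel slice of the sampling grid has samples. For generic factor matrices and every fixed $R\ge2$, we prove that if the proper slices obey this bound with a polylogarithmic margin, then the core is identifiable exactly when there are at least $K$ samples. Not one extra sample is needed. The same holds, with explicit constants, when no index occurs in more than $d$ unknowns and every domain has at least $Rd$ sensors. For well-spread supports this gives the exact minimum number of sensors, which is within $R$ of $RK^{1/R}$. Examples show that genericity and some margin are both necessary. The results concern identifiability and do not bound the effect of noise.

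**Index Terms**—Generic rank, identifiability, Kronecker product, sparse sampling, tensors

## I. Introduction

Signals in array processing, imaging and network analysis are often indexed by several domains at once. A convenient way to acquire them is to place sensors in each domain and record every combination. This is the Kronecker-structured sampler of Ortiz-Jiménez, Coutino, Chepuri and Leus [1]. With $L_i$ sensors in domain $i$, it costs $\sum_iL_i$ sensors and delivers $\prod_iL_i$ samples.

These samples share their sensors, so they need not give independent equations. How many are useful depends on the positions of the unknowns in the core tensor. Two patterns are treated in [1]. A dense $K_1\times\dots\times K_R$ core needs $\sum_iK_i$ sensors. A diagonal core with $K$ entries can be identified with $K+R-1$ sensors if the factors have full column rank and no zero entries.

Many cores lie between these extremes, including banded cores, block-diagonal cores and irregular frequency supports on product graphs. For such cores the only immediate limit is that there must be as many samples as unknowns. We therefore ask, *when can a Kronecker-structured sampler identify a sparse core from exactly as many samples as there are unknowns?*

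## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. The order $R\ge2$ is fixed. For an allocation of sensors $\mathbf L=(L_1,\dots,L_R)$ and a set $I\subseteq[R]$, put
$$L=\sum_iL_i,\qquad \tilde L=\prod_iL_i,\qquad L_I=\prod_{i\in I}L_i .$$
The set $I$ is *proper* if $I\ne[R]$. A property holds for *generic* matrices, real or complex, if it holds outside the zero set of a nonzero polynomial. It then holds almost surely for matrices with a joint density.

### B. Tensors with a sparse core

Consider the model $\mathbf x=(\mathbf U_1\otimes\dots\otimes\mathbf U_R)\mathbf g$ with $\mathbf U_i\in\mathbb C^{N_i\times K_i}$. The core $\mathbf g$ vanishes outside a nonempty *support* $\mathcal S\subseteq[K_1]\times\dots\times[K_R]$ of size $K$. The elements $x\in\mathcal S$ are *entries*, and the elements of $[K_i]$ are the *indices* of domain $i$.

The *link* of an index $k$ of domain $i$ is the set of entries with $x_i=k$, with that coordinate deleted. Its size is the *degree* of $k$. The largest degree over all domains is $d$.

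An *$I$-slice* is the set of entries with prescribed coordinates outside $I$. We denote the largest size of an $I$-slice by $\Delta_I$. Thus $\Delta_\varnothing=1$ and $\Delta_{[R]}=K$.

### C. Standard tools

We use the following facts about complex algebraic sets [15], [16].

- **(D1)** A constructible set that maps to a set of dimension at most $a$, with fibers of dimension at most $b$, has dimension at most $a+b$.
- **(D2)** The dimension of the common zero set of homogeneous polynomials is Zariski upper semicontinuous in their coefficients.
- **(D3)** A projective algebraic set of dimension at least $f$ meets every linear subspace of codimension at most $f$.
- **(D4)** The common zero set of a family of polynomials has dimension at most that of the common zero set of their leading monomials, for a graded monomial order.

We also use the Chernoff bounds [17]. If $X$ is a sum of independent variables in $[0,1]$ and has mean $\mu$, then
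$$\Pr\{X\ge u\}\le2^{-u}\ \text{ for }u\ge6\mu,\qquad \Pr\{X\le\mu/2\}\le e^{-\mu/8}.\tag{1}$$

## III. Problem modeling

The sampler keeps $L_i\le N_i$ rows of $\mathbf U_i$. Let $\mathbf a_{i,k}\in\mathbb C^{L_i}$ be the $k$th column of the resulting submatrix. The samples are related to the unknowns by the $\tilde L\times K$ matrix
$$\boldsymbol\Psi=\big[\,\mathbf a_{1,x_1}\otimes\dots\otimes\mathbf a_{R,x_R}\,\big]_{x\in\mathcal S}.$$
The least-squares solution is unique exactly when $\boldsymbol\Psi$ has rank $K$.

**Definition 1.** The pair $(\mathcal S,\mathbf L)$ is *identifiable* if $\boldsymbol\Psi$ has rank $K$ for some choice of the vectors $\mathbf a_{i,k}$. It is *critical* if $K=\tilde L$.

Minors are polynomials and there are finitely many row selections. Hence, for an identifiable pair and generic factors, *every* selection of $L_i$ rows in each domain $i$ gives rank $K$.

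**Proposition 1 (Slice bound).** *For any factor matrices, $\operatorname{rank}\boldsymbol\Psi=K$ implies*
$$\Delta_I\le L_I\quad\text{for all }I\subseteq[R].\tag{2}$$
*In particular, the number of sensors is at least*
$$L^\star(K):=\min\Big\{\sum_iL_i:\ L_i\in\mathbb N,\ \prod_iL_i\ge K\Big\}.$$

*Proof.* The columns of an $I$-slice share their factors outside $I$, so they lie in a space of dimension at most $L_I$. ∎

Balancing an allocation does not decrease its product. The minimum is therefore attained with every $L_i\in\{\lfloor K^{1/R}\rfloor,\lceil K^{1/R}\rceil\}$, and $RK^{1/R}\le L^\star(K)<RK^{1/R}+R$.

### A. Prior art

The methods of [1] and later work [2], [3] choose good rows for a given sensor budget. Our question is how small that budget can be.

For a diagonal core, $\boldsymbol\Psi$ is a Khatri-Rao product. Jiang, Sidiropoulos and ten Berge [4] showed that such products generically have full rank, so $L^\star(K)$ sensors suffice in that case. There the columns have no vector in common and can be chosen independently. This fails for every support with $d>1$. Rank bounds for blockwise products appear in [5].

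Kronecker compressed sensing [6] allows the support to be unknown. For $p\times p$ matrices with $d$ nonzeros per row and column, Dasarathy *et al.* [7] obtain efficient recovery with $O(\sqrt{dp}\log p)$ measurements per domain. This exceeds the counting bound by logarithmic factors.

For $R=2$, Brakensiek *et al.* [8] showed that our question is dual to bipartite rigidity and matrix completion. The combinatorial characterizations collected there cover the cases $\min_iL_i\le3$, $\min_i(K_i-L_i)\le1$ and $K_1-L_1=K_2-L_2=2$. Degree conditions for related rigidity problems are studied in [9], [10]. We know of no earlier result that reaches $K=\tilde L$ under slice conditions for $R\ge3$.

Several of our tools are borrowed. Splitting one factor space is standard for secant varieties [11]. Our uncrossing operation is the shifting of extremal set theory [12]. Appendix A uses the idea of coding along diagonals from rank-metric codes [13], and bounds the dimension of varieties of the type studied in [14].

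### B. Our contributions

For generic factors, we show that $\operatorname{rank}\boldsymbol\Psi=\min\{K,\tilde L\}$ in two regimes.

- *Small slices:* it suffices that $L_i\ge Rd$ for all $i$.
- *Large slices:* it suffices that (2) holds for all nonempty proper $I$ with a margin $(2+\log\tilde L)^{C}$, where $C$ depends only on $R$.

The second is our main result. With $n$ sensors per domain it allows degrees up to $n^{R-1}$ divided by a power of $\log n$, whereas degrees above $n^{R-1}$ are impossible. Its proof transforms the support until it contains indices of every scale of degree. These indices let us divide the problem without any rounding loss.

### C. Paper outline

Sections IV and V treat small and large slices, respectively. Section VI gives applications and counterexamples, and Section VII concludes. The two longer proofs are in the Appendix.

## IV. Sampling cores with small slices

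We begin with a condition that applies at moderate sizes. It will also be the last step in the proof of the main theorem.

**Theorem 1.** *If $L_i\ge Rd$ for all $i$, then $\operatorname{rank}\boldsymbol\Psi=\min\{K,\tilde L\}$ for generic factors.*

*Proof.* See Appendix A. ∎

Here and below it is enough to treat critical pairs. If $K>\tilde L$, we delete entries. If $K<\tilde L$, we enlarge the index sets and add entries all of whose indices are new. Neither step increases $\Delta_I$ for a proper $I$.

## V. Sampling cores with large slices

### A. Identifiability conditions

For $R\ge3$ there is a polynomial gap between Theorem 1 and the necessary condition (2). The next theorem reduces it to a polylogarithmic one and keeps the sample count exact.

**Theorem 2.** *For every $R\ge2$ there is a constant $C$ with the following property. If*
$$\Delta_I\le\frac{L_I}{(2+\log\tilde L)^{C}}\quad\text{for all nonempty proper }I\subset[R],\tag{3}$$
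*then $\operatorname{rank}\boldsymbol\Psi=\min\{K,\tilde L\}$ for generic factors.*

The proof is given in Section V-C. We first record two consequences.

**Corollary 1 (Minimum number of sensors).** *Let the factors be generic, with $N_i\ge\lceil K^{1/R}\rceil$. Suppose that $Rd\le\lfloor K^{1/R}\rfloor$, or that*
$$\Delta_I\le K^{|I|/R}(2+\log K)^{-R(C+1)}$$
*for all nonempty proper $I$. Then the least number of sensors that identifies the core is exactly $L^\star(K)$.*

*Proof.* A balanced minimizer has $L_i\ge\lfloor K^{1/R}\rfloor$, $L_I\ge2^{-R}K^{|I|/R}$ and $K\le\tilde L\le2^RK$. The last bound gives $2+\log\tilde L\le(2+\log K)^R$. Thus Theorem 1 or Theorem 2 applies. Proposition 1 gives the converse. ∎

**Corollary 2 (Unknown support).** *For generic factors, the samples distinguish all cores whose supports have at most $\tilde L/2$ entries and satisfy (3) with its right-hand side halved.*

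*Proof.* Apply Theorem 2 to each of the finitely many unions of two such supports. ∎

### B. Two operations on supports

The following lemmas apply to any domain. We prove them for the first.

**Lemma 1 (Splitting).** *Partition the indices of domain 1 into $m$ sets, and let $\mathcal S_1,\dots,\mathcal S_m$ be the induced partition of $\mathcal S$. Let $L_1=\ell_1+\dots+\ell_m$. If every pair $(\mathcal S_b,(\ell_b,L_2,\dots,L_R))$ is identifiable, then so is $(\mathcal S,\mathbf L)$.*

*Proof.* One generic choice of vectors works for all $m$ pairs. Place their domain-1 vectors in complementary coordinate blocks of $\mathbb C^{L_1}$. Then $\boldsymbol\Psi$ is block diagonal, with blocks of full column rank. ∎

**Lemma 2 (Uncrossing).** *Let $u,v$ be distinct indices of one domain, with links $\mathcal X,\mathcal Y$. Form $\mathcal S'$ by giving them the links $\mathcal X\cup\mathcal Y$ and $\mathcal X\cap\mathcal Y$, respectively. If $(\mathcal S',\mathbf L)$ is identifiable, then so is $(\mathcal S,\mathbf L)$.*

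*Proof.* Take vectors that give full column rank for $\mathcal S'$, with $\mathbf a$ at $u$ and $\mathbf a'$ at $v$. For $\mathcal S$, use $\mathbf a$ at $u$ and $\mathbf a+\epsilon\mathbf a'$ at $v$. For each $z\in\mathcal X\cap\mathcal Y$, subtract column $(u,z)$ from column $(v,z)$ and divide the result by $\epsilon$. As $\epsilon\to0$, this matrix tends to that of $\mathcal S'$, up to the order of columns. It therefore has full column rank for small $\epsilon\ne0$. ∎

An uncrossing only moves some entries from $v$ to $u$. It preserves the number of entries and all their other coordinates.

### C. Reduction to small slices

A random split makes the slices smaller. For a critical pair, however, part $b$ must receive *exactly* $\ell_bL_2\cdots L_R$ entries. Entries move in whole links, and no subset of the degrees need have the right sum. We use uncrossings to create links of all scales, down to single entries, and then use these links to correct the sums.

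**Definition 2.** A pair is *$(q,B)$-light* if $\Delta_I\le B(1+L_I/q)$ for all proper $I$.

**Lemma 3 (Exact reduction of one domain).** *Let $\Lambda_0$ be sufficiently large in terms of $R$. Let $\Lambda,B,q,\ell$ be positive integers and $Q=q^{8R}$. Suppose that $(\mathcal S,\mathbf L)$ is critical and $(Q,B)$-light, and that*
$$\Lambda\ge\Lambda_0(2+\log\tilde L),\quad \min\{q,L_2,\dots,L_R\}\ge B^2\Lambda^{2R+12},\quad L_1\ge\max\{Q,\ell\}.\tag{4}$$
*Then there are finitely many critical, $(q,\Lambda^{R+3}B)$-light pairs $(\mathcal S_b,(\ell_b,L_2,\dots,L_R))$, with $\ell\le\ell_b\le2\ell$, such that $(\mathcal S,\mathbf L)$ is identifiable if all of them are.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* Assume that the pair is critical. Set
$$\Lambda=\lceil\Lambda_0(2+\log\tilde L)\rceil,\qquad B_r=\Lambda^{r(R+3)},\qquad \ell=B_R^2\Lambda^{2R+12}.$$
Define $q_R=(2\ell)^R$ and $q_{r-1}=q_r^{8R}$ for $r=R,\dots,1$. Then $q_0\le(2+\log\tilde L)^C$ for a constant $C$ that depends only on $R$. By (3), the pair is $(q_0,1)$-light. Since $\Delta_{\{i\}}\ge1$, we also have $L_i\ge q_0$ for all $i$.

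For $r=1,\dots,R$, apply Lemma 3 to domain $r$ of every current pair, with $q=q_r$ and $B=B_{r-1}$. Condition (4) holds because domain $r$ still has at least $q_0$ sensors, every domain has at least $\ell$, and the number of samples never grows.

Each final pair has between $\ell$ and $2\ell$ sensors per domain and is $(q_R,B_R)$-light. Its degrees are therefore at most $2B_R\le\ell/R$. By Theorem 1, it is identifiable. ∎

### D. Practical considerations

The operations above occur only in the proof. The sampler may keep any rows of the generic factors, and a core with known support is recovered by least squares. The constant $C$ that we obtain is very large, so Theorem 2 is an asymptotic statement. Neither theorem bounds the condition number of $\boldsymbol\Psi$, so the choice of rows still matters under noise.

## VI. Examples

### A. A banded core

Let $R=3$ and take the entries $(k,k,k)$, $(k,k,k+1)$ and $(k,k+1,k+1)$ for $k\in[9000]$. Then $K=27000$ and $d=3$. For generic factors, Theorem 1 shows that $30$ sensors per domain suffice, and this total of $90$ is optimal. Treating the core as dense would take $27002$ sensors.

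### B. A core with large slices

Let $\mathcal A\subseteq\mathbb Z/n\mathbb Z$ have $\delta n\ge1$ elements, and put
$$\mathcal S=\{x\in[n]^R:\ x_1+\dots+x_R\bmod n\in\mathcal A\}.$$
Then $K=\delta n^R$, and $\Delta_I=\delta n^{|I|}\le\delta^{1/R}K^{|I|/R}$ for nonempty proper $I$. Corollary 1 applies once $\delta$ is below a fixed negative power of $2+\log n$. For $R\ge3$ and $\delta$ near that bound, the degrees $\delta n^{R-1}$ are far outside the range of Theorem 1.

### C. A margin is necessary

Let every $L_i=n\ge2$, and choose $n-1$ *hub* indices in each domain. Distribute $n^R$ entries evenly among the $R(n-1)$ hubs. Each entry contains its hub and $R-1$ indices used nowhere else. Then
$$d=\Big\lceil\frac{n^R}{R(n-1)}\Big\rceil,\qquad \Delta_I=1\ \text{ for }|I|\le R-2.$$
For any factors, some nonzero functional $\phi_i$ on $\mathbb C^n$ annihilates the hub vectors of domain $i$. The product $\phi_1\otimes\dots\otimes\phi_R$ annihilates every column, so the square matrix $\boldsymbol\Psi$ is singular. Letting $n$ grow shows that (3) cannot be replaced by $\Delta_I\le cL_I$ for any $c>1/R$.

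### D. Genericity is necessary

Take a diagonal core and the Cauchy factors $[\mathbf U_i]_{n,k}=1/(u_{i,n}-z_k)$, with all $u_{i,n}$ and $z_k$ distinct. Every square submatrix of every factor is nonsingular.

Each row of $\boldsymbol\Psi$ evaluates a function $1/\prod_i(u_{i,n_i}-z)$ at the points $z_k$. Over the common denominator of the $L$ selected rows, its numerator has degree $L-R$. Hence $\operatorname{rank}\boldsymbol\Psi\le L-R+1$ for every selection, by the usual dimension count for products of Reed-Solomon codes. The count $K+R-1$ of [1] is therefore optimal under the assumptions made there.

## VII. Conclusions

For generic factors, the Kronecker structure costs no extra samples whenever the proper slices of the core satisfy the counting bound with a polylogarithmic margin. This determines the least number of sensors for well-spread supports of every order. A margin of at least $R$ is necessary. Whether a margin depending only on $R$ always suffices is not settled here.

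## Appendix

### A. Proof of Theorem 1

Assume that $K=\tilde L$. For a multilinear form $F$ on $\mathbb C^{L_1}\times\dots\times\mathbb C^{L_R}$, let $X_F$ be the set of all choices of vectors such that
$$F(\mathbf a_{1,x_1},\dots,\mathbf a_{R,x_R})=0\quad\text{for all }x\in\mathcal S.$$
For $0\le r\le\min_iL_i$, put
$$n_r=\tilde L-\prod_i(L_i-r),\qquad F_r(\mathbf v_1,\dots,\mathbf v_R)=\sum_{n=1}^r\prod_iv_i(n).$$

*1) Diagonal forms:* We show that $\operatorname{codim}X_{F_r}\ge n_r$.

Let $\mathbf b^n$ collect the $n$th coordinates of all vectors in domains $2,\dots,R$. Consider an index $k$ of domain 1 with degree $d_k>0$. Its link defines $d_k$ monomials $\prod_{i\ge2}b_{i,x_i}$. Let $H_k^n$ be the space of their linear combinations that vanish at $\mathbf b^1,\dots,\mathbf b^n$. At each step $n$ its dimension drops by one or stays the same. In the second case we say that $k$ *stalls*.

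Partition $X_{F_r}$ into finitely many constructible pieces by fixing all these dimensions for $n\le r$. On one piece, write $e_k=\dim H_k^r$. Then $k$ stalls $r-d_k+e_k$ times. Moreover, given all $\mathbf b^n$, the vector $\mathbf a_{1,k}$ obeys $d_k-e_k$ independent linear equations.

Fix $\mathbf b^1,\dots,\mathbf b^{n-1}$. The point $\mathbf b^n$ is a common zero of $H_k^{n-1}$ for every $k$ that stalls at step $n$. Each such space has at least $e_k$ distinct leading monomials, which correspond to distinct entries of $\mathcal S$. A variable occurs in at most $d$ entries. To make all these monomials vanish, at least $d^{-1}\sum_{k\text{ stalls}}e_k$ variables must therefore be zero. By (D4), $\mathbf b^n$ is confined to a set of at least this codimension.

Put $u_k=e_k/d_k\in[0,1]$. By (D1) and $d_k\le d$, the piece has codimension at least
$$
\begin{aligned}
\sum_k\Big[d_k-e_k+\frac{e_k(r-d_k+e_k)}d\Big]
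&\ge\sum_kd_k\Big[1-2u_k\Big(1-\frac r{2d}\Big)+u_k^2\Big]\\
&\ge\tilde L\Big[1-\Big(1-\frac r{2d}\Big)_+^2\Big],
\end{aligned}
$$
where $(\cdot)_+$ is the positive part. Bernoulli's inequality and $L_i\ge Rd$ give
$$\Big(1-\frac r{2d}\Big)_+^2\le\Big(1-\frac r{Rd}\Big)_+^R\le\prod_i\Big(1-\frac r{L_i}\Big),$$
which proves the claim.

*2) General forms:* Suppose that $\boldsymbol\Psi$ is always singular. Then the sets $X_F$ with $F\ne0$ cover the space of all choices of vectors. By (D2), the set
$$\mathcal Z_f=\{[F]\in\mathbb P^{\tilde L-1}:\operatorname{codim}X_F\le f\}$$
is closed. By (D1), the covering forces $\dim\mathcal Z_f\ge f$ for some $0\le f<\tilde L$. Choose $r\ge1$ with $n_{r-1}\le f<n_r$.

Partition the coefficient grid $\prod_i[L_i]$ into diagonals parallel to $(1,\dots,1)$. On a diagonal of length $\mu$, impose $\min\{\mu,r-1\}$ Vandermonde equations, so that every nonzero solution has at least $r$ nonzero coefficients. The total number of equations is $n_{r-1}$. By (D3), some $[F]\in\mathcal Z_f$ satisfies all of them.

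Choose integers $\omega_i$ with sum zero such that $\sum_i\omega_ij_i$ takes different values on different diagonals of grid points $(j_1,\dots,j_R)$. Rescale coordinate $j$ of domain $i$ by $\epsilon^{\omega_ij}$. This preserves $\mathcal Z_f$, and as $\epsilon\to0$ the point $[F]$ tends to its restriction to one nonzero diagonal. A further rescaling and limit retain exactly $r$ coefficients, all equal to one. After permuting coordinates we obtain $[F_r]\in\mathcal Z_f$. This contradicts $\operatorname{codim}X_{F_r}\ge n_r>f$. ∎

### B. Proof of Lemma 3

Write $s=L_1$ and $t=L_2\cdots L_R$. By (4), we may absorb any constant depending only on $R$ into one factor of $\Lambda$.

*1) Random sets of indices:* Take any critical pair with allocation $\mathbf L$. Let $\mathcal V$ contain each index of domain $j$ independently with probability at most $\pi$. With probability at least $1-\tilde L^{-4}$, for all $I\not\ni j$, every $(I\cup\{j\})$-slice has at most
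$$6\pi\Delta_{I\cup\{j\}}+\Lambda\Delta_I\tag{5}$$
entries with $x_j\in\mathcal V$. This follows from (1), since each index contributes at most $\Delta_I$ entries and there are at most $2^R\tilde L$ nonempty slices.

Suppose that the pair is $(q,B')$-light. Call $\mathcal V$ *thin* if each of these counts is at most $2\Lambda B'(1+L_I/q)$. We use two facts.

- If $\pi\le1/(qL_j)$, then (5) implies that $\mathcal V$ is thin. Indeed, $\pi\Delta_{I\cup\{j\}}\le B'(1+L_I/q)$, also when $I\cup\{j\}=[R]$.
- Any uncrossings inside disjoint thin sets of domain $j$ leave a $(q,2\Lambda B')$-light pair. Slices with $j\in I$ keep their sizes. Every other slice is unchanged or is bounded by one of the counts above.

*2) Hashing the other domains:* To *merge* a nonempty set of indices, uncross its smallest member, the *leader*, with each other member in turn. The leader ends with the union of the links.

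For $j=2,\dots,R$, assign the indices of domain $j$ independently and uniformly to $qL_j$ buckets, and merge each bucket. Denote the assignment by $h$ and the resulting support by $\mathcal S'$. The original pair is $(q,B)$-light. By part 1, with probability at least $1-R\tilde L^{-3}$,
$$(\mathcal S',\mathbf L)\text{ is }(q,(2\Lambda)^{R-1}B)\text{-light}.\tag{6}$$

A *cell* is a choice of one bucket in each domain $j\ge2$, so there are $W=q^{R-1}t$ cells. Merging does not change the number of points that a domain-1 link has in a cell. If this number is positive, the new link contains the tuple of leaders of the cell. This follows by replacing one coordinate at a time.

*3) Trials:* Let $H$ be the largest integer with $2^H\le\max\{1,t/Q\}$. Note that $8(H+3)\le\Lambda$. For each *target* $D\in\{1,2,4,\dots,2^H\}$, define
$$\lambda=\min\Big\{\frac D{\Lambda^3},\frac WQ\Big\},\quad J=\Big\lceil\frac{3\log(W/\lambda)}{\log Q}\Big\rceil,\quad \rho=\Big(\frac\lambda W\Big)^{1/J},\quad p=\frac{\rho W}{\tilde L}.$$
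We have $Q\le W/\lambda\le\tilde L$, and consequently
$$3\le J\le\Lambda/2,\qquad Q^{-1/3}\le\rho\le q^{-2R},\qquad Jp\le\frac1{qs},\qquad \frac p\rho\le\frac1q.\tag{7}$$

A *trial* draws independent sets $\mathcal U_1,\dots,\mathcal U_J$, each containing every index of domain 1 independently with probability $p$. Let $Z_\nu(y)$ count the entries $x\in\mathcal S$ in cell $y$ with $x_1\in\mathcal U_\nu$.

A *match* is a tuple $(x^1,\dots,x^J)$ of entries of $\mathcal S$ in a common cell, with $x^\nu_1\in\mathcal U_\nu$ for all $\nu$. Cell $y$ has $T_y=\prod_\nu Z_\nu(y)$ matches. Put $T=\sum_yT_y$. A match is *clean* if its entries are distinct and it is the only match in its cell. In that case $x_1^\nu$ belongs to no $\mathcal U_{\nu'}$ with $\nu'\ne\nu$.

Let $z_y=\mathbb E\{Z_\nu(y)\mid h\}$. These numbers have average $\rho$ over the cells. By convexity, for every $h$,
$$\mathbb E\{T\mid h\}=\sum_yz_y^J\ge W\rho^J=\lambda.\tag{8}$$

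*4) Moment bounds:* In this part, expectations are over both $h$ and the trial. Put $p_1=p$, $p_j=1/(qL_j)$ for $j\ge2$, and $p_I=\prod_{j\in I}p_j$. The slices of the original support satisfy
$$\Delta_{[R]}p_{[R]}=\rho,\qquad \Delta_Ip_I\le B(p_I+1/Q)\ \text{ for proper }I.\tag{9}$$
Thus $\Delta_Ip_I\le2B/q$ for all nonempty $I$, and $\Delta_Ip_I\le2B/Q$ for proper $I$ containing 1.

We sum probabilities of tuples of entries by conditioning on the entries already chosen. Call an index of a domain $j\ge2$ *old* if it occurs in one of them. There will be at most $2J\le\Lambda$ old indices per domain.

Consider $Z_\nu(y)$ for a set $\mathcal U_\nu$ not yet examined. Entries with no old index contribute at most $\rho$ to its conditional mean. Classify the others by the proper set $I\ni1$ of their coordinates that are not old. By (7) and (9), they contribute at most
$$\varepsilon:=\Lambda^RB/Q\le\rho^2/q^3.\tag{10}$$
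Applying this to $n$ independent sets gives
$$\mathbb E\{z_y^n\}\le(\rho+\varepsilon)^n\le2\rho^n\quad\text{for }n\le2J.\tag{11}$$

*Matches that are not clean.* Choose two distinct entries for $\mathcal U_1$ first, classifying the second by the nonempty set of coordinates where they differ. Then choose one entry for each other set. This gives
$$\mathbb E\{(Z_1(y)-1)T_y\}\le\rho\cdot\frac{2^{R+1}B}q\cdot2\rho^{J-1}.$$
Sum over the cells and the $J$ sets. The expected number of matches that share their cell with another match is then at most $\lambda/\Lambda^3$. By (7) and (11), the expected number with a repeated entry is at most $J^2p\sum_y\mathbb E\{z_y^{J-1}\}\le\lambda/\Lambda^3$.

*Matches in two cells.* Let $y\ne y'$ differ in the set of domains $I_0$. For $\nu=1,\dots,J$ in turn, choose an entry in $y$ and an entry in $y'$, both with first index in $\mathcal U_\nu$. Here the old indices are those of the earlier pairs. There are two cases.

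- One of the two entries has an old index. Summing over that entry first gives at most $\varepsilon$. Classify the other by its coordinates that are neither old nor shared with the first. Since every $\Delta_Ip_I\le1$, it contributes at most $(2\Lambda)^R$. The total is at most $2(2\Lambda)^R\varepsilon\le\rho^2/q$.
- Neither has an old index. The first contributes at most $\rho$. The second must differ from it in a set $I\supseteq I_0$. By (9), it contributes at most $\rho+2^RB(p_{I_0}+1/Q)$.

Hence $\mathbb E\{T_yT_{y'}\}\le\rho^J\beta^J$, where $\beta=\rho(1+2/q)+\Lambda Bp_{I_0}$.

Given $y$ and $I_0$, there are at most $1/p_{I_0}\le W$ choices of $y'$. If $\Lambda^2Bp_{I_0}\le\rho$, then $\beta\le\rho(1+2/\Lambda)$, and so $\beta^J/p_{I_0}\le3\lambda$. Otherwise $\beta\le2\Lambda^2Bp_{I_0}\le1$, and so $\beta^J/p_{I_0}\le\beta^2/p_{I_0}\le4\Lambda^4B^2/q$. Both bounds are at most $3D/\Lambda^3$. Therefore
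$$\sum_{y\ne y'}\mathbb E\{T_yT_{y'}\}\le3\cdot2^R\lambda D/\Lambda^3.$$

Define the loss
$$Y=\#\{\text{matches that are not clean}\}+\frac1D\sum_{y\ne y'}T_yT_{y'}.$$
We have shown that $\mathbb E\{Y\}\le\lambda/\Lambda^2$. By (11) and Markov's inequality, the bounds
$$\mathbb E\{Y\mid h\}\le\lambda/8,\qquad \sum_yz_y^{2J-1}\le\Lambda^2W\rho^{2J-1}\tag{12}$$
fail with probability at most $10/\Lambda^2$ for each target. We can thus fix one $h$ for which (6) holds and (12) holds for all targets.

*5) Creating indices of every scale:* Let $\mathcal F$ be any set of domain-1 indices of total degree at most $\Lambda^{-6}\tilde L$. It will consist of the indices already used. Let $f_y\le z_y$ be the part of $z_y$ due to $\mathcal F$, so that $\sum_yf_y\le\Lambda^{-6}\rho W$. By Cauchy-Schwarz and (12), the expected number of matches that use an index of $\mathcal F$ is at most
$$J\sum_yz_y^{J-1}f_y\le J\Big(\sum_yz_y^{2J-1}\Big)^{1/2}\Big(\sum_yf_y\Big)^{1/2}\le\frac\lambda\Lambda.$$

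If $T\le D$ and $\bigcup_\nu\mathcal U_\nu$ is thin for $\mathcal S'$, let $T^\star$ be the number of clean matches that avoid $\mathcal F$. Otherwise put $T^\star=0$.

When $T>D$, each clean match has at least $D$ matches outside its cell, so the second term of $Y$ is at least the number of clean matches. Thinness fails with probability at most $\tilde L^{-4}$, and there are at most $W\le\lambda\tilde L$ clean matches. Together with (8) and (12), this gives
$$\mathbb E\{T^\star\mid h\}\ge\lambda\big(1-\tfrac18-\Lambda^{-1}-\tilde L^{-3}\big)\ge\lambda/2.$$
Fix a trial with $T^\star\ge\lambda/2$. Then $T^\star\ge D/(2\Lambda^3)$: for $D\ge2$ we have $\lambda=D/\Lambda^3$, and for $D=1$ we use that $T^\star$ is a positive integer.

Remove from each $\mathcal U_\nu$ the indices that lie in $\mathcal F$ or in another of the sets. The remaining sets are disjoint and nonempty. Merge each of them, and then uncross their leaders successively, carrying the intersection forward. One index ends with the intersection of the $J$ unions as its link.

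This link contains the tuple of leaders of each cell counted by $T^\star$, and it has at most $T_y$ points in cell $y$. Its degree therefore lies in
$$[\,D/(2\Lambda^3),\,D\,].\tag{13}$$

Put $\bar B=(2\Lambda)^RB$. By thinness, the indices used have total degree at most $\bar B(1+t/q)$. Add them to $\mathcal F$, and carry out this step $6B\Lambda^4s$ times for each target. This is possible because indices outside $\mathcal F$ keep their links, and because by (4) the total degree used is at most
$$6B\Lambda^5\bar B\,(1/t+1/q)\,\tilde L\le\Lambda^{-6}\tilde L.$$
By part 1, the resulting pair $(\mathcal S'',\mathbf L)$ is $(q,\bar B)$-light. By Lemma 2, it suffices to reduce this pair.

*6) The exact split:* Discard indices of degree zero. We partition the other indices of domain 1 into pools $\mathcal P_0,\dots,\mathcal P_{H+2}$, with degree bounds
$$D_i=2^i\ \ (i\le H),\qquad D_{H+1}=3B2^H,\qquad D_{H+2}=3\bar B(1+t/q).$$
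These bounds are nondecreasing and at most $t/(4\Lambda)$. Also put $D_{H+3}=D_{H+2}$.

For $i\le H$, let $\mathcal P_i$ consist of the indices created for target $2^i$. The unused indices have degrees at most $B(1+t/Q)\le D_{H+1}$. Divide them into two sets, each of total degree at least $\tilde L/4$. One set is $\mathcal P_{H+1}$. The other, together with all remaining indices, is $\mathcal P_{H+2}$. Using (13) for $i\le H$, we see that the total degree $M_i$ of each pool satisfies
$$M_i\ge\Lambda sD_{i+1}\ge\Lambda sD_i.\tag{14}$$

Let $m=\lfloor s/\ell\rfloor$, and write $s=\ell_1+\dots+\ell_m$ with $\ell\le\ell_b\le2\ell$. Assign each index independently and uniformly to one of $m$ *batches*. By (1), (5), (14) and $1/m\le2\ell/s$, some assignment has both of the following properties.

- Every batch receives total degree at least $M_i/(2m)$ from every pool $\mathcal P_i$.
- Every batch has at most $2\Lambda\bar B(1+\ell L_I/q)$ entries in each $(I\cup\{1\})$-slice, whenever $1\notin I$ and $I\cup\{1\}$ is proper.

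List each pool batch by batch. The *position* of an index is the sum of the degrees in its list up to and including that index.

Fix $0<b<m$ and put $\alpha_b=(\ell_1+\dots+\ell_b)/s$. Start with $e_{H+3}=0$. For $i=H+2,\dots,0$, select the indices of $\mathcal P_i$ whose position is at most
$$c_{i,b}=\alpha_bM_i+e_{i+1},$$
and let $e_i$ be $c_{i,b}$ minus their total degree. If $0\le e_{i+1}<D_{i+1}$, then (14) gives
$$\alpha_bM_i\le c_{i,b}<(\alpha_b+1/s)M_i\le M_i.\tag{15}$$
The list is therefore not exhausted, and $0\le e_i<D_i$. By induction, this holds for all $i$.

The selected degrees sum to $\alpha_b\tilde L-e_0$. Both this sum and $\alpha_b\tilde L$ are integers, and $0\le e_0<D_0=1$. Hence $e_0=0$.

Select nothing for $b=0$ and everything for $b=m$. By (15), the selections are nested. The difference between selections $b$ and $b-1$ thus carries a support $\mathcal S_b$ with exactly $\ell_bt$ entries, so each resulting pair is critical.

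In pool $i$, the positions belonging to $\mathcal S_b$ lie in an interval of length at most $(2\ell+1)M_i/s\le3M_i/m$. This interval meets at most eight batches. Altogether $\mathcal S_b$ uses at most $8(H+3)\le\Lambda$ batches, so its proper $(I\cup\{1\})$-slices have at most $2\Lambda^2\bar B(1+\ell_bL_I/q)$ entries. Its other proper slices are slices of $\mathcal S''$. Since $2\Lambda^2\bar B\le\Lambda^{R+3}B$, every resulting pair is $(q,\Lambda^{R+3}B)$-light. Lemma 1 completes the proof. ∎
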